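# WHEN THE FIRST NEURON CHOOSES FOR THE REST: THE CRITICAL SCALE FOR LABEL INHERITANCE IN FIXED-WIDTH NETWORKS ON ODD ABELIAN GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a sphere-normalized quadratic network trained on a fixed group, exact cross entropy is known to give each neuron the representation predicted by the leading small-logit flow, once the scale $s$ is small enough. We determine how small. Let the group be Abelian of odd order $N\to\infty$. Fix the width $M\ge2$ and the metric weight, initialize uniformly, and run continuous gradient flow with $s^3\le N^{0.55}$. The infinite-time labels agree with the leading labels with probability tending to one if and only if
$$s^3=o\big(\sqrt N(\log N)^3\log\log N\big).$$
Far above this scale, within the same range, all neurons end on one frequency with high probability. This happens although their leading labels are distinct and no logit ever exceeds $N^{-2/3}$.

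At the critical scale we obtain the limit law of the collapse in closed form. It gives the exact limiting error of the best predictor that reads a neuron's whole initial state. The cause is the mean of the activation: the first neuron to specialize creates a class bias, and the others acquire its frequency while cancelling that bias. Subtracting a constant from the activation restores inheritance throughout the range.

## 1 INTRODUCTION

For how large a scale does the small-logit approximation predict what a neuron learns? On a group's multiplication table, the leading term of cross entropy (CE) evolves each neuron separately and almost surely sends it to one Fourier sector, its *label* (He et al., 2026b). Anonymous (2026, Theorem 4.2) proves that exact CE has the same labels at infinite time whenever $s<s_0$. There the group and width are fixed, and $s_0$ depends on the initialization. The underlying field estimate (their Appendix D.3) needs $s^3\ll1/N$ even before an exponential Gronwall factor. It leaves open whether inheritance holds at a constant scale on large groups, and where it stops.

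**Small logits do not suffice.** Initial logits have size about $s^3N^{-3/2}$, so one might expect inheritance until $s^3$ approaches $N^{3/2}$. For odd Abelian groups and fixed width at least two, we show that it ends at $s^3\asymp\sqrt N(\log N)^3\log\log N$. At that scale the final logits are only $N^{-1+o(1)}$.

**The interaction attracts.** One might also expect a neuron that has learned a frequency to push the others toward different ones. Here the opposite occurs. A squared preactivation has positive mean, so each output vector acts partly as a class bias. While the vector is spread over all frequencies, each frequency feels little of this bias. Once the neuron specializes, the whole bias sits in one frequency. The other neurons reduce the loss by growing an opposite output component there, and that component trains their inputs to the same frequency.

Theorem 3.1 identifies which neurons are captured in this way, for continuous flow from uniform initialization with $s^3\le N^{0.55}$. It extends inheritance to scales that grow with the group, and shows that the order of this extension is optimal. Blow-up clocks, Gaussian extreme values and hypercontractivity are known tools. The new parts are the capture mechanism, its critical scale, and control of exact CE for all time as the group grows.

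## 2 The model and its clocks

Let $G$ be Abelian of odd order $N$, for example $\mathbb Z/N$. As in Anonymous (2026), the logit of class $j$ on input $(g,h)$ is
$$\frac{s^3}{M}\sum_{m=1}^M c_{m,j}(a_{m,g}+b_{m,h})^2,\qquad \|a_m\|^2+\|b_m\|^2=1,\quad\|c_m\|=1. \tag{1}$$
The target is $g+h$, and all $N^2$ inputs are used. Each input sphere has metric weight $\omega>0$ and each output sphere has weight one. Ordinary normalization is $\omega=1$. All spheres are initialized independently and uniformly.

*Exact CE* is the Riemannian gradient flow of the cross entropy. The *leading flow* keeps only the term linear in the logits. A *sector* is a pair $\{\chi,\bar\chi\}$ of nontrivial characters. A neuron's label is the sector maximizing $\|\Pi a\|\,\|\Pi b\|\,\|\Pi c\|$ at the limit point, where $\Pi$ is the sector projector. Write $k_m^{\rm CE}$ and $k_m^{\rm lead}$ for the two labels.

**Clocks.** Put $\lambda=\omega/2$ and $(A,B,C)=(\sqrt{2N}a,\sqrt{2N}b,\sqrt Nc)$. With $\widehat W(\chi)=N^{-1/2}\sum_gW_g\bar\chi(g)$, let
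$$v_{m,\chi}=(x,y,z)=(\widehat A_m(\chi),\widehat B_m(\chi),\widehat C_m(\chi)).$$
The *clock* $\mathcal T(v)\in(0,\infty]$ is the lifetime of the solution of
$$\dot v=Q(v):=(\bar yz/\lambda,\ \bar xz/\lambda,\ xy) \tag{2}$$
started at $v$. Let $T_m$ be the smallest initial clock of neuron $m$, attained in sector $k_m$. Let $m_*$ minimize $T_m$. Finally set
$$\tau=\min_{\substack{X,Y,Z\ge0\\ \lambda X+\lambda Y+\lambda^2Z=1}}R_F(X,Y,Z),\qquad R_F=\frac12\int_0^\infty\frac{dw}{\sqrt{(X+w)(Y+w)(Z+w)}}.$$
At $\omega=2$, $\tau=\sqrt3$.

## 3 When exact cross entropy inherits the leading labels

**Why this scale.** The following heuristic is made rigorous in the appendices. The times $T_m$ are Gaussian extremes and differ by order $(\log N)^{-3/2}$. A specialized neuron drives the matching output coefficient of each unspecialized neuron at rate
$$\sigma=\frac{s^3}{M\sqrt{2N}}.$$
After time $u$, that coefficient has size $\sigma u$, and the input product has size $\exp(\sigma u^2/\lambda)$. The sector takes off when this product reaches $\sigma$, that is, after a delay
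$$\Delta(\sigma)=\sqrt{\lambda\log\sigma/\sigma}. \tag{3}$$
A neuron keeps its label if its own clock rings within this delay of the first. Matching the two times gives the critical scale.

**Theorem 3.1** (Inheritance, crossover and collapse). *Fix $M\ge1$ and $\omega>0$. Let $G$ run through Abelian groups of odd order $N\to\infty$, and suppose*
$$0<s^3\le N^{0.55},\qquad \frac{s^3}{M\sqrt N(\log N)^3\log\log N}\to\gamma\in[0,\infty].$$
*Put $D=\tau^{-1}(6\sqrt2\,\omega/\gamma)^{1/2}\in[0,\infty]$ and $\nu=e^D-1$.*

*(i) With probability tending to one, the $k_m$ are distinct, $k_m^{\rm lead}=k_m$ for all $m$, and*
$$k_m^{\rm CE}=\begin{cases}k_m&\text{if }\ \frac2\tau(\log N)^{3/2}(T_m-T_{m_*})<D,\\ k_{m_*}&\text{otherwise.}\end{cases}$$
*On the same event, all logits stay below $N^{-2/3}$ in absolute value for all time, and the endpoint logits are $O(s^3N^{-3/2})$.*

*(ii) Reading $\nu=\infty$ as a limit,*
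$$\mathbb P[k^{\rm CE}_m=k^{\rm lead}_m\text{ for all }m]\to\prod_{j=1}^{M-1}\frac{j\nu}{j\nu+M},\qquad
\mathbb P[k^{\rm CE}_1=\dots=k^{\rm CE}_M]\to\frac{M}{M+(M-1)\nu}.$$

For two neurons the inheritance probability tends to $\tanh(D/2)$. For every $M\ge2$ it tends to one exactly when $\gamma=0$, and collapse is total when $\gamma=\infty$. Hence, on these groups and at these widths, any valid $s_0$ in the theorem of Anonymous (2026) satisfies $s_0^3=O(\sqrt N(\log N)^3\log\log N)$ in probability. A single neuron inherits its label throughout the range.

**Corollary 3.2** (An error floor for every one-neuron rule). *Under the hypotheses of Theorem 3.1, the least error in predicting $k_m^{\rm CE}$ by a measurable function of the complete initial state of neuron $m$ tends to*
$$\frac{M-1}{M+\nu}.$$
*The clock rule $k_m$ attains this limit. The expected number of distinct exact-CE labels tends to $1+(M-1)\nu/(M+\nu)$, which is at most $e^D$ for every fixed $M$.*

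These predictors include the one-neuron sector-local rules of Anonymous (2026). The floor holds even at $\omega=2$, where such rules predict the leading flow exactly. At $\gamma=\infty$ it equals $1-1/M$.

**Proof outline.** Appendix C reduces exact CE to the one-sector system (2) with a small damping and one explicit drive. The main difficulty is that the CE remainder is nonlinear in the group coordinates, while selection takes place in Fourier coordinates. We expand the bulk of the spectrum in its initial data, uniformly over every damping history, so that its random signs can still be used. Appendix B analyzes the reduced system, and Appendix D runs the race.

## 4 What causes the collapse?

The mean of the activation is responsible, and joint normalization is not.

**Proposition 4.1** (Centering restores inheritance). *In (1), replace $(a_{m,g}+b_{m,h})^2$ by $(a_{m,g}+b_{m,h})^2-1/N$. The leading flow is unchanged. Under the hypotheses of Theorem 3.1, for every $\gamma$, all exact-CE labels equal the leading labels with probability tending to one.*

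**Proposition 4.2** (Separate normalization). *Put $a_m,b_m,c_m$ on three round unit spheres, as in He et al. (2026b). Then Theorem 3.1 and Corollary 3.2 hold with $(A,B,C)=\sqrt N(a,b,c)$, $\lambda=1$, $\tau=\sqrt3$ and $D=(2\sqrt2/\gamma)^{1/2}$.*

## 5 Related Work

**Inheritance and independent neurons.** He et al. (2026a) describe the competition between frequencies inside a neuron. He et al. (2026b) prove that the leading flow spreads neurons uniformly over frequencies. They keep the output scale a small constant, which lies on the inheritance side of Proposition 4.2. The closest result is the fixed-group endpoint theorem of Anonymous (2026), from which we take the model and the loss decomposition. Their positive-scale obstruction (Theorem 5.1) concerns a single neuron on groups with a $C_2\times C_2$ quotient, and gives no value for its error floor.

**Clocks.** Selection by earliest blow-up appears in Zhao et al. (2026), Anonymous (2026) and Yarotsky et al. (2026). The last paper obtains the lower tail of the complex Gaussian clock, which is the case $\lambda=1$ of (8) below, and with it the $(\log N)^{-3/2}$ time window. Such tails follow from Laplace's method (Hashorva et al., 2015).

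**Interaction between neurons.** Yarotsky et al. (2026) study a complex tensor model with squared loss, sending the initialization to zero before the group grows. They obtain a matching in which no sector is taken twice. Tian (2025) proves repulsion between similar hidden units for a squared loss centered over the samples. Neither model has the class bias used here. In Kunin et al. (2025), neurons share a frequency that the input encoding makes dominant; as we recall, that work also discusses a resonance among neurons already aligned with it. In our setting no frequency is preferred, and the shared one starts at typical size in every captured neuron.

## 6 Limitations

*Regime.* The width is fixed, the group is odd and Abelian, and the flow is continuous. We prove nothing for $s^3>N^{0.55}$; that exponent comes from the proof and is not optimized. The results concern labels and give no accuracy guarantee.

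*Asymptotics.* Inheritance is proved along each deterministic sequence of subcritical scales, not simultaneously for all of them. No convergence rate is given, and the iterated logarithm suggests that convergence is slow. We ran no experiments.

## 7 Conclusion

On large odd Abelian groups, at fixed width at least two, the leading flow predicts the exact-CE endpoints up to $s^3\asymp\sqrt N(\log N)^3\log\log N$ and begins to fail there. The failure is a capture of slower neurons by the fastest. It occurs at vanishing logits, and in the range studied a constant shift of the activation removes it.

## A THE EXACT EQUATIONS

Throughout, $N$ is large. Implied constants depend on $M$, $\omega$ and any other parameter declared fixed. "Whp" means with probability tending to one. Set
$$\rho=\sqrt{\log N},\quad\beta=1+2/\lambda,\quad\Lambda=\operatorname{diag}(1/\lambda,1/\lambda,1),\quad\mu=\frac{s^3}{MN^{3/2}},$$
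$$\delta=10^{-3},\quad S=N^\delta,\quad H=N^{0.06},\quad L=N^{1/8},\quad t_+=(1+\delta/8)\tau/\rho.$$
Thus $\sigma=\mu N/\sqrt2\lesssim N^{0.05}$. Brackets $\langle\cdot\rangle$ denote averages over group variables, and $\|\cdot\|_p$ is the corresponding normalized norm. Note that $\|W\|_\infty\le\|\widehat W\|_{\ell^2}=\sqrt N\|W\|_2$.

Write $C^\circ=C-\langle C\rangle$, $q_m=(A_{m,g}+B_{m,h})^2/2$, and $xy\bar z=p+iJ$ with $p,J$ real. The centered logits are $\ell=\mu\sum_mC^\circ_{m,j}q_m$. Put
$$\phi_m=\sqrt N\langle A_{m,g}B_{m,h}C^\circ_{m,g+h}\rangle=\frac1N\sum_{\chi\ne1}p(v_{m,\chi}).$$
The terms $A_g^2$ and $B_h^2$ average to zero against $C^\circ_{g+h}$. Hence the mean loss is
$$\log N-\frac\mu{\sqrt N}\sum_m\phi_m+\big\langle\log\langle e^\ell\rangle_j\big\rangle_{g,h}.$$
The metric is $\lambda\langle dA^2+dB^2\rangle+\langle dC^2\rangle$, on the spheres $\langle A^2+B^2\rangle=2$ and $\langle C^2\rangle=1$. After a constant time change, exact CE is
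$$\dot v_{m,\chi}=Q(v_{m,\chi})-\phi_m\Lambda v_{m,\chi}+F_{m,\chi}, \tag{4}$$
with $Q$ omitted for $\chi=1$. Here, with $r=e^\ell/\langle e^\ell\rangle_j-1$, the force $F_m$ is the Fourier transform of the tangential part of
$$-\sqrt N\Big(\tfrac1\lambda\langle rC^\circ_m(A_m+B_m)\rangle_{h,j},\ \tfrac1\lambda\langle rC^\circ_m(A_m+B_m)\rangle_{g,j},\ \langle rq_m\rangle_{g,h}\Big). \tag{5}$$
The leading flow is the case $F=0$.

For one sector, let $\mathcal E=|xy|^2+|xz|^2+|yz|^2$ and $I=(\lambda|x|^2-|z|^2,\lambda|y|^2-|z|^2)$. Differentiation gives
$$\tfrac d{dt}(xy\bar z)=\tfrac1\lambda(|xz|^2+|yz|^2)+|xy|^2-\beta\phi\,xy\bar z+O(|F|\sqrt{\mathcal E}), \tag{6}$$
$$|\dot I|+\big|\tfrac d{dt}|v|^2-2\beta p\big|\lesssim|\phi||v|^2+|F||v|,\qquad|\dot J|\lesssim|\phi||v|^3+|F||v|^2. \tag{7}$$
The three squared moduli are linear in $(|v|^2,I)$. So $(|v|^2,I,J)$ determines $p^2=|xyz|^2-J^2$.

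## B ONE SECTOR

### B.1 The initial clocks

**Lemma B.1.** *The minimum of $\mathcal T$ on the unit ball is $\tau$. Its minimizers have $xy\bar z>0$ and share the same three moduli. Whp,*
$$\max_{m,\chi}|v_{m,\chi}(0)|\le(1+o(1))\rho,\qquad T_m=(\tau+o(1))/\rho.$$
*The differences $2\rho^3(T_m-T_n)/\tau$ converge jointly in law to $\log(E_m/E_n)$, where the $E_m$ are independent unit exponentials. The gap between a neuron's two smallest clocks, times $\rho^3$, converges in law to a positive variable.*

*Proof.* The clock is lower semicontinuous and homogeneous of degree $-1$. Put $(X,Y,Z)=(|x|^2/\lambda,|y|^2/\lambda,|z|^2/\lambda^2)$ and $\vartheta=\arg(xy\bar z)$. Under (2), $X,Y,Z$ have the common derivative $2p/\lambda^2$, and $J$ is constant. On $\{p>0\}$ the clock is therefore the smooth function
$$\mathcal T=\frac12\int_0^\infty\big[(X+w)(Y+w)(Z+w)-XYZ\sin^2\vartheta\big]^{-1/2}dw.$$
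Everywhere, $p\le|xyz|$ gives $\mathcal T\ge R_F(X,Y,Z)$, strictly if $XYZ>0$ and $\vartheta\ne0$.

The integrand of $R_F$ is the exponential of a function with positive definite Hessian, so $R_F$ has positive definite Hessian. On the simplex $|v|=1$, it is infinite at the vertices and has inward derivative $-\infty$ on the edges. Thus, in the two simplex coordinates and $\vartheta$, the clock has a unique minimum, which is interior and nondegenerate.

Before normalization, the triples of different sectors and neurons are independent standard complex Gaussian vectors. For such a vector, $\mathbb P[|v|^2>u]=(1+u+u^2/2)e^{-u}$. Its normalized squared moduli and $\vartheta$ are uniform and independent of $|v|$. Laplace's method in these three variables gives
$$\mathbb P[\mathcal T\le t]\sim c\,u^{1/2}e^{-u},\qquad u=\tau^2/t^2\to\infty, \tag{8}$$
with $c>0$. The values of $\frac{N-1}2cu^{1/2}e^{-u}$ at a neuron's two smallest clocks therefore converge to the first two points of a unit Poisson process. There $u\sim\rho^2$ and $du/dt\sim-2\rho^3/\tau$. This proves the claims for Gaussian data.

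Whp, normalization moves every triple by at most $N^{-1/4}$. By lower semicontinuity, a triple of norm at most $(1+o(1))\rho$ with clock $(\tau+o(1))/\rho$ is within $o(\rho)$ of $\rho$ times a minimizer. There $|\nabla\mathcal T|\lesssim\rho^{-2}$, so the relevant clocks move by $o(\rho^{-3})$. ∎

### B.2 Undriven sectors

The *reduced equation* on an interval $[0,t']\subset[0,t_+]$ is
$$\dot v=Q(v)-\phi\Lambda v+(0,0,d)+e,\qquad\phi(t)=\beta t+o(1/\rho),\qquad\int_0^{t'}|e|^2\le N^{-\delta}, \tag{9}$$
with $|v(0)|\le(1+o(1))\rho$. We call $d$ the *drive*. Note that $\int|e|\le N^{-\delta/2}$ and $|\phi|\le1$. The next two lemmas are uniform over solutions, once the $o(\cdot)$ terms are bounded by fixed sequences.

**Lemma B.2.** *There is a constant $b=b(\lambda)$ with the following property. Let $v$ solve (9) with $d=0$ and $t'\le(\tau+o(1))/\rho$, and fix $\eta>0$. Then $t'\le\mathcal T(v(0))+(b+\eta)\rho^{-3}$. If moreover $t'\le\mathcal T(v(0))+(b-\eta)\rho^{-3}$, then $|v(t')|\le\rho^4$.*

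*Proof.* The function $V(\xi)=v(\xi/\rho)/\rho$ satisfies
$$V'=Q(V)-\rho^{-2}(\beta\xi+o(1))\Lambda V+\tilde e,\qquad\int|\tilde e|=o(\rho^{-2}).$$
It suffices to treat subsequences on which $V(0)\to v_0$ and $\rho t'\to\xi_0\le\tau$. Since $|v_0|\le1$, we have $\mathcal T(v_0)\ge\tau$. If $\xi_0<\mathcal T(v_0)$, lower semicontinuity gives the first claim, and continuous dependence gives $|V|=O(1)$. So assume $\xi_0=\mathcal T(v_0)=\tau$.

Let $V_0$ solve (2) from the minimizer $v_0$. Its norm increases from $1$ to $\infty$, and $p(V_0)\ge2c|V_0|^3$ for some $c>0$. While $p(V)\ge c|V|^3$, the norm $|V|$ is nondecreasing up to a factor $1+o(1)$. By (7), $I$ and $J$ then differ from their values on $V_0$ by $o(|V|^2)$ and $o(|V|^3)$. Comparison with the point of $V_0$ of norm $\max(1,|V|)$ gives $p(V)\ge(2c-o(1))|V|^3$. Hence $V$ never leaves the cone $p\ge c|V|^3$.

On this cone, $\mathcal T\asymp|V|^{-1}$, $|\nabla\mathcal T|\lesssim|V|^{-2}$ and $\nabla\mathcal T\cdot Q=-1$. Integrate the derivative of $\mathcal T(V)$. Since $V\to V_0$ locally uniformly on $[0,\tau)$, dominated convergence gives
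$$\mathcal T(V(\rho t'))=\rho\big[\mathcal T(v(0))-t'+(b+o(1))\rho^{-3}\big],\qquad b=-\beta\int_0^\tau\xi\,\nabla\mathcal T(V_0)\cdot\Lambda V_0\,d\xi.$$
Minimizers differ only by phase symmetries of (2), so $b$ is the same for all of them. The left side is positive, which proves the first claim. Under the second hypothesis it is at least $\eta\rho^{-2}/2$, so $|v(t')|\lesssim\rho^3/\eta$. ∎

### B.3 Driven sectors

**Lemma B.3** (The capture delay). *Fix $\alpha>0$ and $0<\eta\le1/(20M)$. Let $\sigma\to\infty$ be any sequence, and put $\Delta=\Delta(\sigma)$. Let $v$ solve (9) with $|v(0)|\le1/\alpha$ and $\big||x(0)|^2-|y(0)|^2\big|\ge\alpha$. Suppose $d=0$ before $t_0$, $|d|\le\sigma$ until $t_0+(1-\eta)\Delta$, and $|d|\le M\sigma$ always.*

*(i) Until $\min(t',t_0+(1-\eta)\Delta)$, we have $|v|\le\sigma$.*

*(ii) If $d=\sigma(\zeta+o(1))$ on $[t_0,t_0+(1-\eta)\Delta]$ for a unit complex number $\zeta$, then $t'<t_0+(1+3\eta)\Delta$.*

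*Proof.* Since $t_+\to0$, we have $v=v(0)+o(1)$ up to $t_0$. Put $u=t-t_0$, $u_1=(1-\eta)\Delta$ and $\Sigma=|x|^2+|y|^2$. While $u\le u_1$ and $\Sigma\le\sigma^{1-\eta/2}$, integration and Gronwall's inequality give
$$|z|\le O(1)+(1+o(1))\sigma u,\qquad\Sigma\lesssim\exp\big((1+o(1))\sigma u^2/\lambda\big). \tag{10}$$
The last bound is at most $\sigma^{(1-\eta)^2+o(1)}$. So (10) holds up to $u_1$, which proves (i).

For (ii), suppose the solution exists up to $u=(1+3\eta)\Delta$. Multiplying $x$ and $z$ by $\bar\zeta$, assume $\zeta=1$. Put
$$U=\operatorname{Re}(xy)-1+\int_0^u|e|^2,\qquad V=\operatorname{Re}z-(1+\lambda/4).$$
We have $\lambda\frac d{dt}(xy)=\Sigma z-2\phi xy$, up to an error of modulus at most $\lambda|e|\sqrt\Sigma\le\lambda|e|^2+\lambda\Sigma/4$. Therefore
$$\lambda\dot U\ge\Sigma V,\qquad\Sigma\ge2U. \tag{11}$$
On $[0,u_1]$, (10) gives $V=O(1)+(1+o(1))\sigma u$.

*Alignment.* Fix $R$ and put $u_0=R/\sqrt\sigma$. On $[0,u_0]$, (10) bounds $\Sigma$ by a constant depending on $R$. The field $Q$ conserves $|x|^2-|y|^2$, so this difference changes by $o(1)$, and $\Sigma\ge\alpha/2$. By (11), $\lambda(U(u_0)-U(0))\ge\alpha R^2/4-o(1)$. Choose $R$ so that $U(u_0)\ge1$.

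*Growth.* On $[u_0,u_1]$ we have $V>0$ and $\lambda\dot U\ge2UV$. Hence
$$U(u_1)\ge\sigma^{(1-\eta)^2-o(1)}\ge\sigma^{1-2\eta}.$$

*Blow-up.* Over the remaining time $4\eta\Delta$, the drive changes $V$ by at most $\sigma\Delta/5$. Put $W=\sigma\Delta+\int_{u_1}^uU$. While $U>0$, the equation for $z$ gives $V\ge W/2$. Then (11) gives $\lambda\dot U\ge UW$, so $U$ does stay positive. At $u_2=u_1+3\eta\Delta$,
$$U(u_2)\ge\sigma^{1-2\eta}e^{3\eta\sigma\Delta^2/\lambda}=\sigma^{1+\eta}.$$
Integrating $\lambda\ddot W\ge W\dot W$ from $u_2$ yields
$$\dot W\ge\sigma^{1+\eta}+(W-W(u_2))^2/(2\lambda).$$
So $W$ blows up within a further time $O(\sigma^{-(1+\eta)/2})=o(\Delta)$, a contradiction. ∎

## C FROM EXACT CROSS ENTROPY TO THE REDUCED EQUATION

### C.1 A large lead is permanent

**Lemma C.1.** *Put $c_0=1/(2\lambda\beta^{3/2})$. Suppose a neuron satisfies (4) with $\|F\|_{\ell^2}\le H$ on $[\theta,t']$. Suppose that at time $\theta$ one sector has $p\ge c_0L^3$, and all other sectors have $|v|\le\sqrt L$. Let $\mathcal R$ be the $\ell^2$ norm of all coefficients outside that sector, including the trivial ones. There is $K=K(\lambda)$ such that on $[\theta+K/L,t']$ that sector satisfies*
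$$p\ge N^{3/2}/8,\qquad\mathcal R\le1,\qquad|\tfrac d{dt}\arg z|\le1. \tag{12}$$
*On this last interval, each of $\|A\|_{12},\|B\|_{12},\|C\|_{12}$ is at most the larger of its starting value and a constant.*

*Proof.* Let $\mathsf m$ be the largest $|v|$ among the other sectors. Put $w=p^{1/3}$ and $\lambda_0=\min(1,1/\lambda)$. The sphere constraints give $|\phi-2p/N|\le\mathsf m$, $|x|^2+|y|^2\le N$ and $|z|^2\le N/2$. Hence $|xz|^2+|yz|^2\ge4p^2/N$ and $|xy|^2\ge2p^2/N$. By (6),
$$\dot p\ge\lambda_0(\mathcal E-6p^2/N)-\beta\mathsf mp-O(H\sqrt{\mathcal E}),\qquad\mathcal E\ge3w^4.$$
If $\mathsf m\le2\sqrt L$ and $c_0^{1/3}L\le w\le\sqrt N/2$, this gives $\dot p\ge\lambda_0\mathcal E/3$, so $\dot w\ge\lambda_0w^2/3$. Thus, while $\mathsf m\le2\sqrt L$, the quantity $w$ reaches $\sqrt N/2$ in time $O(1/L)$ and cannot fall below it.

Until $w$ reaches that value, $\phi\ge-\mathsf m$, so the upper derivative of $\mathsf m$ is $O(\mathsf m^2+H)=O(L)$. Hence $\mathsf m$ grows by $O(1)$. Afterwards $\phi\ge\sqrt N/5$, and both $Y=\mathsf m$ and $Y=\mathcal R$ satisfy $D^+Y\le-c\sqrt NY+H$ for some $c>0$. So $\mathsf m\le2\sqrt L$ persists.

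By (6), $\dot J=-\beta\phi J+O(HN)$. After a further time $1/L$ we therefore have $\mathcal R\lesssim H/\sqrt N$ and $|J|\lesssim H\sqrt N$. Consequently
$$\tfrac d{dt}\arg z=J/|z|^2+O(H/|z|)=O(H/\sqrt N),$$
which proves (12).

Finally, Cauchy–Schwarz bounds the convolution term pointwise. In group coordinates, $\lambda\dot A_g=-\phi A_g+O(\sqrt N)$, and similarly for $B$ and $C$. Since $\phi\ge\sqrt N/5$, the norm claim follows. ∎

### C.2 The bulk keeps its random signs

Call a nontrivial character *light* if $|v_{m,\chi}(0)|^2\le(1-\delta)\rho^2$ for every $m$, and *heavy* otherwise. By the Gaussian tail and Markov's inequality, whp at most $N^{3\delta/2}$ characters are heavy.

Take any continuous functions $\phi_m\ge-1$. For light $\chi$, let $v^{\rm ref}_{m,\chi}$ solve (4) with $F=0$, these $\phi_m$, and the true initial value. Set $v^{\rm ref}=0$ on all other characters. Let $A^{\rm ref},B^{\rm ref},C^{\rm ref}$ be the inverse transforms.

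**Lemma C.2.** *These solutions exist on $[0,t_+]$ and satisfy $|v^{\rm ref}(t)|\lesssim|v(0)|$. Whp, simultaneously for all such functions $\phi_m$ and all $t\le t_+$,*
$$\|W\|_\infty\le\rho^7,\qquad|\widehat{W^i}(\chi)|\le\rho^7,\qquad\sqrt N\,|\langle C_m^{\rm ref}C_n^{\rm ref}\rangle|\le\rho^7.$$
*Here $W\in\{A_m^{\rm ref},B_m^{\rm ref},C_m^{\rm ref}\}$, $1\le i\le3$, $\chi\ne1$ and $m\ne n$.*

*Proof.* Iterate
$$v(t)=e^{-\Lambda\int_0^t\phi}v(0)+\int_0^te^{-\Lambda\int_u^t\phi}Q(v(u))\,du.$$
This gives a power series in $v(0)$ and $\bar v(0)$. Its coefficients are nonnegative, independent of $\chi$, and largest when $\phi\equiv-1$.

Take $\phi\equiv-1$ and nonnegative real data of norm at most $\rho_1=\sqrt{1-\delta/2}\,\rho$. The iterates are then bounded by the solution. That solution is $O(\rho)$ on $[0,t_+]$, by rescaling and continuous dependence, because $\rho_1t_+$ is a constant below $\tau$. A monomial attains its maximum modulus on a ball at nonnegative real data. Hence every term of the series is $O(\rho)$ on the ball of radius $\rho_1$.

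On the smaller ball containing the light data, the terms decay geometrically in the degree. The series therefore converges to a solution of size $O(\rho)$, and Gronwall's inequality gives $|v^{\rm ref}|\lesssim|v(0)|$. Normalize each monomial $\mathfrak p$ to have maximum one on the smaller ball. Then
$$W=\sum_{\mathfrak p}b_{\mathfrak p}(t)U_{\mathfrak p},\qquad U_{\mathfrak p}=N^{-1/2}\sum_{\chi\text{ light}}\mathfrak p(v_{m,\chi}(0))\,\chi,\qquad 0\le b_{\mathfrak p}(t)\le\rho\,\bar b_{\mathfrak p}, \tag{13}$$
where the $\bar b_{\mathfrak p}$ are deterministic and have bounded sum. The $U_{\mathfrak p}$ do not depend on $\phi_m$ or $t$.

The flip $(x,y,z)\mapsto(-x,y,-z)$ is a symmetry of the equation, so every monomial occurring in $A^{\rm ref}$ or $C^{\rm ref}$ is odd under it. For $B^{\rm ref}$ use $(x,-y,-z)$. Applying such flips independently to each neuron and sector preserves the initial law and the light set. Conditionally on the orbit, the coefficients of $U_{\mathfrak p}$ thus carry independent uniform signs, one per sector.

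Each of the following is a polynomial of degree at most three in these signs, with bounded second moment.

- The values $U_{\mathfrak p}(g)$, the coefficients $\widehat U_{\mathfrak p}(\chi)$, and $\sqrt N\langle U_{\mathfrak p}U_{\mathfrak p'}\rangle$ for different neurons. These bounds follow from orthogonality.
- The coefficient $\widehat{U_{\mathfrak p}U_{\mathfrak p'}}(\chi)$ for $\chi\ne1$. It has at most $N$ terms of size at most $N^{-1/2}$. At most one repeats a sector, since $N$ is odd.
- The coefficient $\widehat{U_{\mathfrak p}U_{\mathfrak p'}U_{\mathfrak p''}}(\chi)$. It has at most $N^2$ terms of size at most $N^{-1}$. At most $6N$ repeat a sector.

In the last two cases, bound the repeating terms absolutely. Among the others, each product of signs occurs a bounded number of times.

Bonami's inequality states that $\|Y\|_{L^u}\le(u-1)^{3/2}\|Y\|_{L^2}$ for $u\ge2$ and a real polynomial $Y$ of degree at most three in independent signs (O'Donnell, 2014, Theorem 9.21). Taking $u=\log N$, each maximum over $g$ or $\chi$ has expectation $O(\rho^3)$. Expand using (13). Each quantity in the lemma is then bounded by a random variable that does not depend on the $\phi_m$ or $t$ and has expectation $O(\rho^6)$. Markov's inequality finishes the proof. ∎

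### C.3 The reduction

A neuron is *free* until the first time $\theta$ at which one of its sectors has $|v|=L$. It then *commits* to that sector. The commitment is *clean* if all its other sectors have $|v|\le\sqrt L$. From time $\theta+K/L$ on, we call the neuron *settled*.

**Proposition C.3.** *Whp the following holds for every $t'\le t_+$ such that all commitments before $t'$ are clean. Up to $t'$, settled neurons satisfy (12), and each sector of a free neuron satisfies (9) with*
$$d_\chi=-\sigma\sqrt{2/N}\sum_{n\text{ settled on }\{\chi,\bar\chi\}}z_{n,\chi}. \tag{14}$$
*If all neurons commit cleanly before $t_+-K/L$, then (12) holds forever after they settle, and all logits stay below $N^{-2/3}$ in absolute value for all time.*

By (12), each neuron's contribution to (14) has modulus between $(1-1/N)\sigma$ and $\sigma$. Its phase changes by $o(1)$ before $t_+$.

*Proof.* Define the reference solutions using the actual functions $\phi_m$. We assume the following two bounds up to a given time and improve both strictly. By continuity they then hold up to $t'$.

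- **(H1)** All $A_m,B_m,C_m$ have $\|\cdot\|_{12}\le S$.
- **(H2)** In every unsettled neuron, $|v_\chi-v_\chi^{\rm ref}|\le1$ for all light $\chi$.

At time zero, (H2) is trivial and (H1) follows from (16) below.

*Step 1: the total force.* By (H1), all sup norms are at most $N^{1/12}S$. So all logits, centered or not, are $O(\mu N^{1/4}S^3)=o(N^{-0.69})$. Also $\|\ell\|_4\lesssim\mu S^3$. Since $|r-\ell|\lesssim\ell^2+\langle\ell^2\rangle_j$, we get $\|r-\ell\|_4\lesssim N^{-0.69}\mu S^3$. Hölder's inequality in (5) gives
$$\|F_m\|_{\ell^2}\lesssim\sigma S^5=o(H).$$
Replacing $r$ by $\ell$ changes the force by $O(N^{-0.6})$ in this norm. Tangential projection subtracts each sphere block times a scalar of size $O(\sigma S^5/\sqrt N)$.

In the Riemannian metric,
$$\dot\phi=\|\operatorname{grad}\phi\|^2+(\operatorname{grad}\phi,F)\ge-O(H^2/N).$$
Whp $|\phi(0)|\le N^{-1/3}$. Hence $\phi\ge-1$, and Lemma C.2 applies.

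*Step 2: unsettled neurons.* By (H2), $\rho t_+=O(1)$ and Gronwall's inequality,
$$|v_\chi-v_\chi^{\rm ref}|\lesssim\int_0^t|F_\chi|\qquad(\chi\text{ light}). \tag{15}$$
So the light deviations have $\ell^2$ norm $O(H)$. The trivial coefficients are also $O(H)$. By Cauchy–Schwarz and the sphere constraints, the heavy and trivial characters together contribute $O(N^{3\delta/4})$ to a sup norm. Therefore, for $W=A,B,C$,
$$\|W\|_{12}\lesssim\rho^7+HN^{-1/12}+N^{3\delta/4}=o(S). \tag{16}$$

*Step 3: damping and commitment.* In a free neuron the heavy triples are at most $L$, so
$$\frac1N\sum_{\chi\ne1}|v_\chi-v_\chi^{\rm ref}|^4\lesssim\frac{H^2+N^{3\delta/2}L^4}{N}=o(1).$$
Whp the initial empirical moments up to order eight are bounded. Hence $N^{-1}\sum_{\chi\ne1}|v_\chi|^4=O(1)$, which gives $\dot\phi=O(1)$ and $\phi=O(1/\rho)$. For light characters it follows that
$$|v^{\rm ref}(t)-v(0)|\lesssim t_+(|v(0)|+|v(0)|^2).$$
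Thus $N^{-1}\sum_{\chi\ne1}|v_\chi(t)-v_\chi(0)|^4=o(1)$. Sum (6) over $\chi$ and apply the law of large numbers at time zero. This gives $\dot\phi=\beta+o(1)$, so $\phi=\beta t+o(1/\rho)$.

At a commitment, (7) gives $I=o(L^2)$ and $J=o(L^3)$. Hence $|p|=(2c_0+o(1))L^3$. At a first hitting time $\frac d{dt}|v|^2\ge0$, so (7) also forces $p>0$. Lemma C.1 therefore applies to every clean commitment. This proves (12) and, with (16), improves (H1).

*Step 4: the force on one coefficient.* Consider a time at which every neuron is free or settled. Let $m$ be free, and put $\mathsf e=LS^3/\sqrt N$. For $W=A_m,B_m,C_m$, Step 2 gives $\|W-W^{\rm ref}\|_2\lesssim LS/\sqrt N$. Hence $\|W^i-(W^{\rm ref})^i\|_1\lesssim\mathsf e$ for $i\le3$. By Lemma C.2,
$$|\langle W\rangle|\lesssim\mathsf e,\qquad|\langle W^i\bar\chi\rangle|\lesssim\mathsf e\quad(\chi\ne1),\qquad|\langle C_m^\circ C_n^\circ\rangle|\lesssim\mathsf e\quad(n\ne m). \tag{17}$$
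For settled $n$, the last bound follows instead from $\mathcal R\le1$ and $|z_{m,\chi}|\le L$.

Put $\kappa=\mu\sqrt N=\sigma\sqrt{2/N}$. With $r$ replaced by $\ell$, the first component of (5) is
$$-\frac\kappa\lambda\sum_n\langle C_m^\circ C_n^\circ\rangle\,\langle q_n(A_m+B_m)\rangle_h.$$
The terms with $n\ne m$ have Fourier $\ell^2$ norm $O(\sigma\mathsf eS^3)$. For $n=m$, the last average is
$$\tfrac12\big(A^3+3A^2\langle B\rangle+3A\langle B^2\rangle+\langle B^3\rangle\big).$$
By (17), this term contributes $O(\sigma\mathsf e)$ to each nontrivial coefficient. The second component of (5) is symmetric.

The third component is
$$-\kappa\sum_n\Gamma_{mn}C_n^\circ,\qquad\Gamma_{mn}=\langle q_mq_n\rangle=O(S^4).$$
Unless $n$ is settled on the sector of $\chi$, we have $|z_{n,\chi}|\le L$, and its contribution is $O(\kappa S^4L)$.

For settled $n$, (12) puts $q_n$ within $O(N^{-1/2})$ in $L^2$ of a combination of nine characters of $G\times G$. The coefficients are bounded, and the constant one is $1+O(1/N)$. By (17), $q_m=(A_g^2+B_h^2)/2+A_gB_h$ has mean $1+O(\mathsf e)$, and its average against every other character is $O(\mathsf e)$. Therefore
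$$\Gamma_{mn}=1+O(\mathsf e). \tag{18}$$
Adding the two corrections from Step 1, we obtain
$$F_{m,\chi}=(0,0,d_\chi)+e,\qquad|e|\lesssim\sigma LS^6/\sqrt N+N^{-0.6}\lesssim N^{-0.3}.$$

*Step 5: closing the bounds.* The times excluded in Step 4 have total length $O(1/L)$, and at those times $|e|\lesssim H$. Hence
$$\int|e|^2\lesssim N^{-0.6}+H^2/L=o(N^{-\delta}),$$
which proves (9). By (H2), commitments occur only in heavy sectors, so light sectors have no drive. Then (15) is $o(1)$ until the neuron settles, which improves (H2).

Once all neurons have settled, the force bound of Step 1 and Lemma C.1 preserve (H1) by themselves. Neither has a time restriction, so the last assertion follows. ∎

## D THE RACE

### D.1 Proof of Theorem 3.1

Put $\epsilon=\rho^{-3}$, $\bar\sigma=\max(\sigma,\rho^6)$ and $\Delta=\Delta(\bar\sigma)$. For $0<\gamma<\infty$,
$$\sigma\sim\gamma\rho^6\log\log N/\sqrt2,\qquad\log\sigma\sim3\log\log N.$$
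So (3) gives $2\Delta/(\tau\epsilon)\to D$. Monotonicity of $\Delta(\cdot)$ gives the same limit for $\gamma=0$ and $\gamma=\infty$.

**Margins.** Order the neurons so that $T_1<\dots<T_M$, and fix $\alpha\in(0,1)$. Work on the event of Proposition C.3, and assume in addition:

1. The $k_m$ are distinct.
2. Consecutive $T_m$, and the two smallest clocks of each neuron, are at least $\alpha\epsilon$ apart.
3. $T_M-T_1\le\epsilon/\alpha$, and $|T_m-T_1-\Delta|\ge\alpha\epsilon$ for $m\ge2$.
4. For $m\ne n$, the initial triple of neuron $m$ in sector $k_n$ satisfies the hypotheses of Lemma B.3.

By Lemma B.1 and independence of the neurons, the probability of these conditions tends to one as $N\to\infty$ and then $\alpha\downarrow0$.

Set $\eta=\alpha^2/(40M)$. Distinguishing whether $\Delta\ge4\epsilon/\alpha$ gives
$$\min\{(1+3\eta)\Delta-\alpha\epsilon/2,\ 2\epsilon/\alpha\}\le(1-\eta)\Delta. \tag{19}$$
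Put $t_m=T_m+b\epsilon$. Call neuron $m$ *early* if $T_m<T_1+\Delta$, and *late* otherwise.

**The first commitment.** Before it, there is no drive. By Lemma B.2 and condition 2, neuron 1 commits first, cleanly and to $k_1$, at time $t_1+o(\epsilon)$. It settles at a time $t_0=t_1+o(\epsilon)$. Define
$$t_{\rm end}=\min\{t_M+\epsilon,\ t_0+(1+3\eta)\Delta\}=(\tau+o(1))/\rho.$$

If a late neuron $m$ exists, then $\Delta\le\epsilon/\alpha$, and hence $\bar\sigma=\sigma$. Condition 3 then gives
$$t_{\rm end}=t_0+(1+3\eta)\Delta\le t_m-\alpha\epsilon/2. \tag{20}$$
For early $m\ge2$, condition 3 and (19) give
$$t_m+o(\epsilon)\le t_0+(1-\eta)\Delta. \tag{21}$$

**The remaining commitments.** We claim that:

- each early neuron $m$ commits cleanly to $k_m$, at time $t_m+o(\epsilon)$;
- each late neuron commits cleanly to $k_1$, during $[t_0+(1-\eta)\Delta,\ t_{\rm end}]$.

Argue by induction over commitments. Suppose all those before a time $t\le t_{\rm end}$ are as claimed, and let neuron $m$ be free on $[0,t)$. Proposition C.3 applies, and the sectors of $m$ are of three kinds.

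*Undriven sectors.* These include $k_m$. Lemma B.2 gives $t\le t_m+o(\epsilon)$, and bounds every other undriven sector by $\rho^4$. It also bounds sector $k_m$ by $\rho^4$ until $t_m-o(\epsilon)$. For late $m$, (20) shows that this covers the whole interval.

*The sector $k_n$ of a settled early neuron $n\ge2$.* Only neuron $n$ drives it, starting at $t_n+o(\epsilon)$. By conditions 2 and 3, the elapsed time is at most the left side of (19). Lemma B.3(i) bounds this sector by $\bar\sigma$.

*The sector $k_1$.* Until $t_0+(1-\eta)\Delta$, only neuron 1 drives it. Lemma B.3(i) bounds it by $\bar\sigma$ up to that time.

Both $\rho^4$ and $\bar\sigma$ are below $\sqrt L$. By (21), an early neuron must therefore commit as claimed. A late neuron can commit by $t_{\rm end}$ only as claimed. It cannot remain free until $t_{\rm end}$, by Lemma B.3(ii), because the drive from neuron 1 has asymptotically constant modulus and phase. This proves the claim.

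**Endpoints.** All neurons settle before $t_+$, so (12) persists forever. A gradient flow of an analytic function on a compact analytic Riemannian manifold converges, by Łojasiewicz's theorem (see Absil et al., 2005). By (12), each endpoint label is the committed sector. Also $A,B,C$ are bounded at the endpoint, so its logits are $O(\mu)$.

For the leading flow, Proposition C.3 holds with no drive. Lemma B.2 alone then gives $k_m^{\rm lead}=k_m$. The limiting clock differences have no atoms, so whp the early neurons $m\ne m_*$ are those in the first case of (i). Letting $\alpha\downarrow0$ proves (i).

**The limit law.** By Lemma B.1, a neuron $m\ne m_*$ is early in the limit exactly when
$$E_m-E_{\min}<\nu E_{\min}.$$
By memorylessness, the $M-1$ excesses on the left are independent unit exponentials. They are independent of $\nu E_{\min}$, which is exponential with rate $M/\nu$. All of them fall below it with probability $\prod_{j=1}^{M-1}j/(j+M/\nu)$. None does with probability $(M/\nu)/(M/\nu+M-1)$. The cases $\nu=0$ and $\nu=\infty$ follow directly from (i). This proves (ii). ∎

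### D.2 Proofs of the remaining statements

*Corollary 3.2.* By the same computation, a given neuron is late with limiting probability
$$\frac{M-1}M\cdot\frac{M/\nu}{1+M/\nu}=\frac{M-1}{M+\nu}.$$
This is the limiting error of the rule $k_m$. A late neuron's label is $k_n$ for some $n\ne m$. By independence and exchangeability of sectors, a function of the initial state of neuron $m$ equals one of these labels with probability $o(1)$, uniformly over such functions. So no rule does asymptotically better. Whp the number of distinct labels equals the number of early neurons, which gives its mean. ∎

*Proposition 4.1.* The change replaces $q_m$ by $q_m-1$ in $\ell$ and in (5). It leaves $\phi_m$ unchanged, since $\langle C^\circ\rangle=0$. In Step 4 of Proposition C.3, the self term gains $-A-\langle B\rangle$, which (17) covers. All other bounds are unchanged, except that (18) becomes
$$\Gamma_{mn}=\langle(q_m-1)(q_n-1)\rangle=O(\mathsf e).$$
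Hence the reduction holds with $d=0$. Every neuron commits cleanly to $k_m$, as it does for the leading flow. ∎

*Proposition 4.2.* With $(A,B,C)=\sqrt N(a,b,c)$, equations (4) and (5) hold with $\lambda=1$ and $\mu=2s^3/(MN^{3/2})$. The proofs use the constraints in only three ways:

- the identities $\langle A^2+B^2\rangle=2$ and $\langle C^2\rangle=1$;
- normalizing factors $1+O_{\mathbb P}(N^{-1/2})$ at initialization;
- the size of the projection scalars in Step 1.

All three hold on separate spheres. So the argument applies with $\sigma$, and hence $\gamma$, doubled. This gives $D^2=12\sqrt2/(3\cdot2\gamma)=2\sqrt2/\gamma$. ∎
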